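# Variance Decomposition and the Bootstrap in Functional Data Analysis: A Threshold at $n^{3/4}$ Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study inference on the proportion of variance left unexplained by $k$ principal components, when $k$ grows with the number $n$ of independent, fully observed curves. For regularly and polynomially decaying eigenvalues, existing limit theory for this statistic stops short of $k=\sqrt n$. We prove that its logarithm is asymptotically normal, about an explicit bias, whenever $k=o(n^{3/4}/\log^{3/2}n)$, and that the ordinary bootstrap is consistent throughout this range. Beyond the eigenvalue condition we require a sixteenth moment condition and a non-degenerate limiting variance. The scores need not be Gaussian or independent. We deduce bootstrap confidence intervals for the number of components needed to explain a given share of the variance. The exponent $3/4$ is sharp in two senses. For Brownian motion and $k=o(n)$, the bootstrap is consistent if and only if $k=o(n^{3/4})$. For $n^{3/4+\epsilon}\le k\le n$, no estimator is root-$n$ consistent uniformly over a Gaussian class that satisfies our assumptions.

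**Keywords:** Bootstrap, dimension determination, Karhunen–Loève expansion, minimax bound, resolvent, variance decomposition.

# 1 Introduction

Let $X$ be a random element of $\mathcal L^2_{[0,1]}$ with mean $\mu$, covariance operator $\Gamma$ and Karhunen–Loève expansion
$$X=\mu+\sum_{j\ge1}\xi_j\rho_j .$$
The eigenfunctions $\rho_j$ are orthonormal, and the scores $\xi_j$ are uncorrelated, with variances $\lambda_1>\lambda_2>\cdots$. Retaining $k$ terms leaves a residual variance $\tau_k=\sum_{j>k}\lambda_j$ and explains the proportion $\pi_k=1-\tau_k/\tau_0$ of the total.

Several methods of choosing $k$ depend on the data only through the sample versions of these quantities. The classical rule takes the first $k$ at which $\widehat\pi_k$ reaches a level $\alpha$. Hall and Vial (2006) bootstrap the residual variance. Poskitt and Sengarapillai (2009) define the dimension of $X$ through $\pi_k$, construct description length criteria from $\log(1-\widehat\pi_k)$, and explore the bootstrap numerically. They also raise the possibility of letting $\alpha$ tend to one with $n$, a regime that their results do not cover. Since $X$ is infinite dimensional, $k$ must then grow. How far may it grow before the variance decomposition, or the bootstrap assessment of its error, becomes unreliable?

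For fixed $k$ the theory is well developed; see Dauxois et al. (1982), Beran and Srivastava (1985), Hall and Hosseini-Nasab (2006) and Yao and Lopes (2023). For growing $k$ the closest work is that of Jirak and Wahl (2023, 2024), who obtain limit theorems for eigenvalues, and limit theorems and bootstrap approximations for spectral projectors. Under polynomial decay their relative rank condition confines $k$ to $k\log k=o(\sqrt n)$. A restriction of about this size is natural for a theory built on individual components, because the squared error in estimating $\rho_k$ is of order $k^2/n$ (Wahl, 2022; Yan and Yao, 2026).

Less is known for larger $k$. Reiss and Wahl (2020) bound the reconstruction error, but do not give its distribution. Koltchinskii (2024) estimates smooth trace functionals of Gaussian covariance operators, whereas $\tau_k$ is not a smooth functional. When the number of variables is proportional to $n$ the ordinary bootstrap can fail for spectral statistics (El Karoui and Purdom, 2019), and model based replacements have been proposed (Lopes et al., 2019).

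In this paper we show that, for regular polynomial decay, the critical exponent for the variance decomposition is $3/4$ rather than $1/2$. Past $\sqrt n$ the bias of $\log(1-\widehat\pi_k)$ can exceed its standard deviation by an unbounded factor. The bootstrap nevertheless reproduces this bias to within $o(n^{-1/2})$, until $k$ comes within a logarithmic factor of $n^{3/4}$. At any larger exponent, no method achieves root-$n$ accuracy uniformly.

Section 2 gives the definitions and assumptions, and Section 3 develops some preliminary estimates. Section 4 derives an expansion of the variance decomposition, which Section 5 applies to the bootstrap and to the selected dimension. Section 6 locates the exact point of failure for Brownian motion, and Section 7 gives the lower bound. All proofs are in the Appendix.

# 2 Data Structures and Dimension

We observe independent copies $X_1,\ldots,X_n$ of $X$ on the whole interval. We write $u'v$ for the inner product, extended bilinearly to complex functions, and $uv'$ for the associated rank one operator. The norms of a function, of an operator, and of a random variable in $L^r$ are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_r$ respectively.

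It is convenient to treat the sample and its bootstrap replicates together. Given weights $w_i\ge0$ that sum to $n$, put
$$p_i=\frac{w_i}{n},\qquad m_r=\frac1n\sum_iw_i^r,\qquad \bar X_w=\sum_ip_iX_i,\qquad G_w=\sum_ip_i(X_i-\bar X_w)(X_i-\bar X_w)' .$$
A sequence of non-random weight vectors is *admissible* if $m_{10}$ is bounded. For a non-negative trace class operator $A$, let $\tau_k(A)$ be the sum of all but its $k$ largest eigenvalues. Our target and its estimate are
$$\ell_k=\log(1-\pi_k),\qquad \widehat\ell_{k,w}=\log\{\tau_k(G_w)/\tau_0(G_w)\}.$$

**Definition 1** (Poskitt and Sengarapillai, 2009) *For $0<\alpha<1$, the dimension of $X$ at signal-to-noise ratio $\alpha/(1-\alpha)$ is $k_\alpha=\min\{k:\ell_k\le\log(1-\alpha)\}$.*

Replacing $\ell_k$ by $\widehat\ell_{k,w}$ defines $\widehat k_{\alpha,w}$. Unit weights give the usual statistics $\widehat\ell_k$ and $\widehat k_\alpha$. The multinomial counts obtained by drawing $n$ curves with replacement give their bootstrap versions $\widehat\ell_k^*$ and $\widehat k_\alpha^*$. Probability conditional on the data is denoted by $P^*$.

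**Assumption 1** *For every $u\in\mathcal L^2_{[0,1]}$, $\|u'(X-\mu)\|_{16}\le C_1\|u'(X-\mu)\|_2$.*

**Assumption 2** *For every $j\ge1$, $C_2^{-1}\le j\log(\lambda_j/\lambda_{j+1})\le C_2$ and $\tau_j\le C_2j\lambda_j$.*

Assumption 1 allows dependent scores. It covers, for example, scale mixtures of Gaussian processes whose scale has sixteen moments. Assumption 2 holds if $\lambda_j-\lambda_{j+1}\asymp j^{-a-1}$ for some $a>1$.

Both $k\ge1$ and the law of $X$ may depend on $n$, provided that $C_1$ and $C_2$ do not. Our conclusions are therefore uniform over such laws. The letters $c$ and $C$ denote positive constants that do not depend on $n$. The main growth condition is
$$k=o\big(n^{3/4}/\log^{3/2}n\big).\tag{1}$$

# 3 Preliminary Estimates

We avoid individual eigenvalues by means of the identity
$$\tau_k(A)=\max_{\theta\ge0}\{T_A(\theta)-k\theta\},\qquad T_A(\theta)=\operatorname{tr}\min(A,\theta).\tag{2}$$
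The function in braces is concave, and it attains its maximum at any $\theta$ between the $k$th and $(k+1)$th eigenvalues. When studying a given level $\theta$ we rescale $X$ so that $\theta=1$.

Put $z=e^{\mathrm i\phi}$ and $N_A(z)=\operatorname{tr}A(A-z)^{-1}$. For $x\ge0$ the function
$$\operatorname{Re}\frac{(1-z)x}{x-z}=\frac{x(1+x)(1-\cos\phi)}{(x-1)^2+2x(1-\cos\phi)}$$
is non-negative and non-decreasing in $\phi\in(0,\pi]$. By the residue theorem its average over this interval is $\min(x,1)$. Hence, if we fix a cut-off $\eta>0$ and write
$$\mathcal I[f]=\frac1\pi\operatorname{Re}\int_\eta^\pi(1-z)f(z)\,d\phi,$$
then
$$0\le T_A(1)-\mathcal I[N_A]\le\frac\eta\pi\operatorname{Re}\{(1-e^{\mathrm i\eta})N_A(e^{\mathrm i\eta})\}.\tag{3}$$
The relative error in (3) turns out to be of order $\eta^2$. It therefore suffices to resolve the spectrum on a relative scale just below $n^{-1/4}$, however much smaller the gaps between eigenvalues may be.

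Take $\mu=0$ without loss of generality, and define
$$S=\sum_ip_iX_iX_i',\qquad D=(I+\Gamma)^{-1},\qquad Y_i=D^{1/2}X_i,\qquad \Sigma=E[Y_iY_i']=I-D .$$
Let $\widehat\Sigma=\sum_jp_jY_jY_j'$, and let $\widehat\Sigma_i$ be the same sum without its $i$th term. The corresponding resolvents are
$$R=(\widehat\Sigma-zD)^{-1},\qquad R_i=(\widehat\Sigma_i-zD)^{-1},\qquad R_0=(\Sigma-zD)^{-1}.$$
In the next three lemmas Assumptions 1 and 2 hold, the weights are admissible, and $n$ is sufficiently large.

**Lemma 1** *Suppose that $k=o(n)$ and $\theta\asymp\lambda_k$. Then each event $\Omega_i=\{\widehat\Sigma_i+D\succeq cI\}$ has probability at least $1-e^{-cn}$. Moreover, $\tau_k(G_w)=\tau_k(S)+O_p(\tau_k/n)$.*

Now set $\theta_k=(\lambda_k\lambda_{k+1})^{1/2}$ and $\delta=n^{-1}k\log n+n^{-1/2}$.

**Lemma 2** *Suppose that (1) holds, and take $\theta=\theta_k$ and $\eta=n^{-1/4}(\log n)^{-1/2}$. Then for $\eta\le\phi\le\pi$, all $i$, and all non-random $u$ and $v$,*
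$$\|u'(R_i-R_0)v\|_2\le C\delta\,|R_0u|\,|R_0v|,\qquad \big\||R_iu|^2\big\|_2\le C|R_0u|^2 .$$

The proof uses the leave-one-out method of Silverstein and Bai (1995) and a continuity argument of the kind used for anisotropic local laws (Knowles and Yin, 2017). Those works assume independent coordinates. Lemma 2 does not, nor does it require quadratic forms in $X$ to concentrate.

To state the resulting expansion, put
$$L_k=\sum_ip_i\sum_{j>k}\{(X_i'\rho_j)^2-\lambda_j\},\qquad \beta_k=\sum_{j\le k<l}\frac{E[\xi_j^2\xi_l^2]}{\lambda_j-\lambda_l}.$$

**Lemma 3** *Under (1),*
$$T_S(\theta_k)-T_\Gamma(\theta_k)=L_k-\frac{m_2\beta_k}{n}+o_p\Big(\frac{\tau_k}{\sqrt n}\Big).$$

# 4 Variance Decomposition

Define
$$\psi_k(X)=\frac{\sum_{j>k}\xi_j^2}{\tau_k}-\frac{\sum_{j\ge1}\xi_j^2}{\tau_0},\qquad \sigma_k^2=E[\psi_k^2(X)],\qquad b_k=\frac{\beta_k}{\tau_k}.$$
Our assumptions imply that $\|\psi_k(X)\|_8\le C$ and $0\le b_k\le Ck$. If $X$ is Gaussian, then also $\sigma_k^2\ge2\lambda_1^2/\tau_0^2\ge c$ and $b_k\ge k$.

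**Theorem 1** *Suppose that Assumptions 1 and 2 and condition (1) hold. For admissible weights,*
$$\widehat\ell_{k,w}-\ell_k=\sum_ip_i\psi_k(X_i)-\frac{m_2b_k}{n}+o_p(n^{-1/2}).\tag{4}$$
*In particular, if $\liminf\sigma_k>0$, then $\sqrt n(\widehat\ell_k-\ell_k+b_k/n)/\sigma_k$ converges in distribution to $N(0,1)$.*

The bias in (4) is the one suggested by formal second order perturbation theory. The theorem shows that this formula remains accurate well after the eigenfunctions near the cut-off have ceased to be estimable.

The criterion $DL_2(k)=\widehat\ell_k+k\log(n)/n$ of Poskitt and Sengarapillai (2009) differs from its population version by exactly $\widehat\ell_k-\ell_k$. Theorem 1 therefore also gives the distribution of its error at each $k$ in the range (1).

# 5 The Bootstrap

For the original sample $m_2=1$, while for a bootstrap sample $m_2=2+O_p(n^{-1/2})$. Subtracting the two versions of (4) leaves exactly one copy of the bias. Let
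$$\Delta_n(k)=\sup_x\big|P^*(\widehat\ell_k^*-\widehat\ell_k\le x)-P(\widehat\ell_k-\ell_k\le x)\big| .$$

**Theorem 2** *Suppose that Assumptions 1 and 2 and condition (1) hold, and that $\liminf\sigma_k>0$. Then $\Delta_n(k)\to0$ in probability. Let $Q^*$ be the conditional quantile function of $\widehat\ell_k^*-\widehat\ell_k$. For fixed $0<a<1$, the interval*
$$\big[\widehat\ell_k-Q^*(1-a/2),\ \widehat\ell_k-Q^*(a/2)\big]\tag{5}$$
*has length $O_p(n^{-1/2})$ and covers $\ell_k$ with probability tending to $1-a$.*

Monotone transformations of (5) give intervals for $\pi_k$ and for the signal-to-noise ratio $\pi_k/(1-\pi_k)$.

The form of the interval matters. A normal interval centred at $\widehat\ell_k$ ignores the bias, and the percentile interval doubles it. For Gaussian $X$, the coverage of both tends to zero when (1) holds and $k/\sqrt n\to\infty$.

We turn next to the selected dimension.

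**Theorem 3** *Suppose that Assumptions 1 and 2 hold, and let $\alpha=\alpha(n)$ be such that $k=k_\alpha$ satisfies (1).*

*(i) If $k=o(\sqrt n)$, then $P(|\widehat k_\alpha-k_\alpha|\le1)\to1$.*

*(ii) If $k/\sqrt n\to\infty$ and $\liminf\sigma_k>0$, then*
$$\frac{\sqrt n}{\sigma_k}\Big\{\frac{\lambda_k}{\tau_k}(\widehat k_\alpha-k_\alpha)+\frac{b_k}{n}\Big\}$$
*converges in distribution to $N(0,1)$, and*
$$\sup_x\big|P^*(\widehat k_\alpha^*-\widehat k_\alpha\le x)-P(\widehat k_\alpha-k_\alpha\le x)\big|\to0\quad\text{in probability.}$$

In case (ii), for Gaussian data, the classical rule falls short by a number of components of order $k^2/n$. The analogue of (5) removes this shortfall and gives an asymptotically exact confidence interval for $k_\alpha$, of length $O_p(k/\sqrt n)$.

# 6 An Illustration: Brownian Motion

For Brownian motion $\lambda_j=\{\pi(j-\frac12)\}^{-2}$. Here the next term of the bias can be calculated. This removes the logarithm from (1) and shows exactly how the bootstrap breaks down.

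**Theorem 4** *Let $X$ be Brownian motion. Suppose that $k=o(n)$ and $k/n^{3/4}\to x\in[0,\infty]$. Then, with $\Phi$ the standard normal distribution function,*
$$\Delta_n(k)\longrightarrow2\Phi\Big(\frac{\sqrt3\,\pi^2(\pi^2-8)}{256}\,x^2\Big)-1\quad\text{in probability.}$$
*Consequently, among sequences $k=o(n)$, the bootstrap is consistent if and only if $k=o(n^{3/4})$.*

The cause of the failure is a term of order $(k/n)^2$ that resampling does not reproduce. It reaches the size of the sampling error when $k\asymp n^{3/4}$.

# 7 A Limit for All Methods

One might hope to improve the exponent by iterating the bootstrap, or by some other bias correction. Our last result shows that this is impossible under Assumptions 1 and 2 alone.

Let $\mathcal G$ be the class of centred Gaussian processes with arbitrary eigenfunctions and eigenvalues $\lambda_j=(\pi x_j)^{-2}$, where $x_1=\frac12$ and $\frac12\le x_{j+1}-x_j\le2$. This class contains Brownian motion, and under (1) Theorem 2 holds uniformly over it.

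**Theorem 5** *For every $0<\epsilon<\frac14$ there is a $c>0$ such that, if $n^{3/4+\epsilon}\le k\le n$,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde\ell}\ \sup_{P\in\mathcal G}P\big(|\widetilde\ell-\ell_k|\ge cn^{-1/2+\epsilon}\big)\ge\tfrac12,$$
*where the infimum is over all estimators based on $X_1,\ldots,X_n$.*

Thus, as far as the exponent is concerned, the ordinary bootstrap provides root-$n$ inference over $\mathcal G$ for as many components as any method can.

We have not determined the best logarithmic factor in (1). Nor do the results cover serially dependent or sparsely observed curves, or the minimizers of description length criteria, which may lie outside the range (1).

# Appendix: Proofs

We first record some elementary bounds. Assumption 2 gives $\tau_k\asymp k\lambda_k$ and $\lambda_1/\lambda_k\le Ck^C$, and also $\lambda_j/(\lambda_j-\lambda_l)\le Cl/(l-j)$ for $j<l$. Since $E[\xi_j^2\xi_l^2]\le C\lambda_j\lambda_l$, summation yields
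$$\beta_k\le Ck\tau_k,\qquad|\beta_{k+1}-\beta_k|\le C\tau_k\log(2k).\tag{6}$$

After rescaling at a level $\theta\asymp\lambda_k$ we have $\tau_k\asymp k$ and $\operatorname{tr}\Sigma\le Ck$. For non-random $u$ and $B$, Assumption 1 and Minkowski's inequality give
$$\|u'Y_i\|_{16}\le C|u|,\qquad\big\||BY_i|^2\big\|_8\le C\operatorname{tr}(B\Sigma B^*).\tag{7}$$

If $\theta=\theta_k$, then for $0\le\phi\le\pi$ Assumption 2 gives
$$\frac{|\lambda_j-z|}{1+\lambda_j}\ge\max\Big\{\sin\frac\phi2,\frac{|\lambda_j-1|}{1+\lambda_j}\Big\}\ge c\Big\{\phi+\min\Big(1,\frac{|j-k-\frac12|}{k}\Big)\Big\}.\tag{8}$$
It follows that
$$\|R_0\|\le C/\phi,\qquad \operatorname{tr}(\Sigma|R_0|)\le Ck\log(2\pi/\phi),\qquad \operatorname{tr}(\Sigma|R_0|^2)\le Ck/\phi,$$
where $|R_0|=(R_0^*R_0)^{1/2}$. Writing $q_i^0=Y_i'R_0Y_i$ and $U_i=|R_0Y_i|^2$, we obtain
$$\|q_i^0\|_8\le Ck\log(2\pi/\phi),\qquad\|U_i\|_8\le Ck/\phi.\tag{9}$$

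We also use the following property of a concave function $f$. If $\theta_-<\theta_0<\theta_+$ and $\theta_+-\theta_0\asymp\theta_0-\theta_-$, then
$$0<f(\theta_0)-f(\theta_\pm)\le\varepsilon\quad\text{implies}\quad\sup f\le f(\theta_0)+C\varepsilon.\tag{10}$$

**Proof of Lemma 1:** We follow the small-ball argument of Koltchinskii and Mendelson (2015). Let $u$ be real with $|u|=1$. If $u'\Sigma u<\frac12$, then $u'Du>\frac12$. Otherwise the Paley–Zygmund inequality gives $E\min(|u'Y_j|,1)\ge c_0>0$.

By symmetrization and contraction, the largest deviation over $u$ of $\sum_{j\ne i}p_j\min(|u'Y_j|,1)$ from its mean has expectation at most $4(m_2\operatorname{tr}\Sigma/n)^{1/2}=o(1)$. Also $p_i=o(1)$. By the bounded differences inequality, with probability at least $1-e^{-cn}$ the sum exceeds $c_0/2$ for every unit $u$ with $u'\Sigma u\ge\frac12$. The Cauchy–Schwarz inequality then gives $u'\widehat\Sigma_iu\ge c_0^2/4$, which proves the first assertion.

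For the second, note that $G_w=S-\bar X_w\bar X_w'$. On $\Omega_1$,
$$e:=\bar X_w'(S+I)^{-1}\bar X_w\le C\Big|\sum_ip_iY_i\Big|^2=O_p(k/n).$$
When $e<1$ we have $\bar X_w\bar X_w'\preceq e(1-e)^{-1}(G_w+I)$. Let $\Pi$ project on the orthogonal complement of the first $k$ eigenfunctions of $G_w$. Then
$$0\le\tau_k(S)-\tau_k(G_w)\le|\Pi\bar X_w|^2\le\frac e{1-e}\{\lambda_{k+1}(S)+1\}.$$
Finally, $\lambda_{k+1}(S)\le2\tau_{\lfloor k/2\rfloor}(S)/k=O_p(1)$, because $E\tau_j(S)\le\tau_j$ for every $j$. □

**Proof of Lemma 2:** We begin with identities that are also used later. The imaginary part of $e^{-\mathrm i\phi/2}(\widehat\Sigma_i-zD)$ is $-\sin(\phi/2)(\widehat\Sigma_i+D)$. Hence, for real $u$,
$$\operatorname{Im}(e^{\mathrm i\phi/2}u'R_iu)=\sin(\phi/2)\,\big|(\widehat\Sigma_i+D)^{1/2}R_iu\big|^2.\tag{11}$$
The analogous statements hold for $R$ and $R_0$. In particular, $\|R\|$ and $\|R_i\|$ are at most $C/\phi$ on $\Omega_i$.

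Put $q_i=Y_i'R_iY_i$ and $g_i=(1+p_iq_i)^{-1}$. The Sherman–Morrison formula gives
$$R-R_i=-p_ig_iR_iY_iY_i'R_i,\qquad Y_i'R=g_iY_i'R_i,\qquad g_i=1-p_iY_i'RY_i.\tag{12}$$
On $\Omega_i$ the last identity bounds $|g_i|$ by
$$\bar g_i=1+Cp_i|Y_i|^2/\phi,$$
which depends on the data only through $Y_i$. By (1), $\delta/\eta\to0$, so $\|\bar g_i\|_8\le C(1+w_i)$.

Off $\Omega_i$ the same pointwise bounds hold with $n^C$ in place of $C$, since $D\succeq n^{-C}I$. The event $\Omega_i$ is independent of $Y_i$, and each integrand estimated in this proof and the next is at most $n^C(1+|Y_i|)^{16}$. The complement of $\Omega_i$ therefore contributes exponentially small terms, which we absorb without further comment.

Now $R-R_0=\sum_ip_iR_0(\Sigma-Y_iY_i')R$. Using (12), together with $1-g_i=p_ig_iq_i$ and $E[(\Sigma-Y_iY_i')R_i]=0$, we find that
$$ER-R_0=\sum_ip_i^2\,E\big[g_iR_0(q_iI-\Sigma R_i)Y_iY_i'R_i\big].\tag{13}$$

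Let $\Lambda(\phi)$ be the supremum of $\|u'(R_i-R_0)u\|_2$ over $i$ and over real $u$ with $|R_0u|=1$. Such $u$ satisfy $|u|\le1$. Put $V=1+\Lambda/\phi$. Comparing (11) for $R_i$ and for $R_0$ gives
$$\big\||R_iu|^2\big\|_2\le CV,\qquad\text{and so}\qquad\|Y_i'R_iu\|_4\le CV^{1/2}.\tag{14}$$
Conditioning on $Y_i$ and using (9), we also have
$$\|q_i\|_2\le\|q_i^0\|_2+\Lambda\|U_i\|_2\le CVk\log n .$$

Apply Hölder's inequality to (13), using the $L^8$ norms of $\bar g_i$ and $u'R_0Y_i$, the $L^4$ norm of $Y_i'R_iu$, and the $L^2$ norms of $q_i$ and $u'R_0\Sigma R_iY_i$. The last of these is at most $C/\phi$. We obtain
$$|u'(ER-R_0)u|\le\frac Cn\Big(Vk\log n+\frac1\phi\Big)V^{1/2}\le C\delta V^{3/2}.$$

Next, conditioning on $R_i$ and using (7), (12) and (14),
$$\sum_iE|u'(R-R_i)u|^2\le C\sum_ip_i^2(1+w_i)^2E|R_iu|^4\le CV^2/n .$$
By the Efron–Stein inequality this sum bounds the variance of $u'Ru$. It also bounds each of its own terms. Hence $\Lambda\le C\delta V^{3/2}$, and so
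$$V\le1+C(\delta/\eta)V^{3/2}\qquad(\eta\le\phi\le\pi).$$

For fixed $n$ the resolvents are Lipschitz in $\phi$, uniformly in the data, so $V$ is continuous. Also $V(\pi)\le C$. Since $\delta/\eta\to0$, the last inequality forces $V\le2$ on all of $[\eta,\pi]$ for large $n$. Thus $\Lambda\le C\delta$.

The lemma follows from (14) and polarization. Complex vectors may be split into real and imaginary parts, because $R_0^*R_0$ is real. □

**Proof of Lemma 3:** Take $\eta$ as in Lemma 2, and write $N=N_S$ and $N_0=N_\Gamma$. Then $N-N_0=z\operatorname{tr}D(R-R_0)$. After rescaling, the permitted error is $o_p(k/\sqrt n)$.

*The mean.* Put $r_i=Y_i'R_iDR_0Y_i$ and $r_i^0=Y_i'R_0DR_0Y_i$. By (13),
$$EN-N_0=z\sum_ip_i^2E\big[g_iq_ir_i-g_iY_i'R_iDR_0\Sigma R_iY_i\big].$$
Conditionally on $Y_i$, Lemma 2 bounds the $L^2$ norm of $q_i-q_i^0$ by $C\delta U_i$ and that of $r_i-r_i^0$ by $C\delta U_i/\phi$. It bounds those of $r_i$ and $|R_iY_i|^2$ by $CU_i$. The second term in brackets therefore has expectation $O\{(1+w_i)k/\phi^2\}$.

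For the first term, write
$$g_iq_ir_i-q_i^0r_i^0=g_i(q_i-q_i^0)r_i-p_ig_iq_iq_i^0r_i+q_i^0(r_i-r_i^0).$$
Replace $|g_i|$ by $\bar g_i$, apply the Cauchy–Schwarz inequality conditionally on $Y_i$, and then use (9). Since $p_ik\log n\le w_i\delta$, the expected modulus is at most $C(1+w_i)^2\delta k^2\phi^{-2}\log n$. Consequently
$$EN-N_0=\frac{m_2}{n}\,zE[q_1^0r_1^0]+O(\delta^2k/\phi^2).\tag{15}$$
The remainder contributes $O(\delta^2k\log n)$ to $\mathcal I[EN-N_0]$, and this is $o(k/\sqrt n)$ by (1).

For a generic curve, $q^0=\sum_j\xi_j^2/(\lambda_j-z)$ and $r^0=\partial_zq^0$. Integrating by parts around the unit circle and taking residues gives
$$\frac1\pi\operatorname{Re}\int_0^\pi(1-z)\,zq^0r^0\,d\phi=\frac1{2\pi\mathrm i}\oint\frac{(q^0)^2}{2}\,dz=-\sum_{j\le k<l}\frac{\xi_j^2\xi_l^2}{\lambda_j-\lambda_l}.$$
By (9), the part of this integral with $\phi<\eta$ has expected modulus $O(\eta k^2\log n)$. After division by $n$ this is $O(k\eta\delta)$, so
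$$E\,\mathcal I[N]-\mathcal I[N_0]=-m_2\beta_k/n+o(k/\sqrt n).\tag{16}$$

*The fluctuation.* Let $N_i$ be $N$ with the $i$th term of $S$ omitted. By (12),
$$N-N_i=\mathrm i\,\partial_\phi\log(1+p_iq_i).$$
The principal logarithm is well defined by (11).

Put $e_i=\log(1+p_iq_i)-p_iq_i^0$. We use the inequality
$$|\log(1+t)-t|\le C|t|^2(1+|1+t|^{-1})$$
with $t=p_iq_i$, and bound one factor $|q_i|$ by $C|Y_i|^2/\phi$. Lemma 2 and (9) then give
$$\|e_i\|_2\le Cp_i(1+w_i)^2\delta k/\phi .$$
Integration by parts shows that
$$|\mathcal I[\mathrm i\partial_\phi e_i]|\le C\Big\{\eta|e_i(\eta)|+|e_i(\pi)|+\int_\eta^\pi|e_i|\,d\phi\Big\}.$$
By the Efron–Stein inequality, the variance of
$$\mathcal I[N]-\sum_ip_i\,\mathcal I[\mathrm i\partial_\phi q_i^0]$$
is therefore at most $C(\delta k\log n)^2/n=o(k^2/n)$.

Another residue calculation gives
$$\frac1\pi\operatorname{Re}\int_0^\pi(1-z)\,\mathrm i\partial_\phi q^0\,d\phi=-\frac1{2\pi\mathrm i}\oint q^0dz=\sum_{j>k}\xi_j^2 .$$
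The part with $\phi<\eta$ has $L^2$ norm $O(k\eta)$, since $|\partial_\phi q_i^0|\le U_i$. The curves being independent, it follows that
$$\mathcal I[N]-E\,\mathcal I[N]=L_k+o_p(k/\sqrt n).\tag{17}$$

*The omitted arc.* At $\phi=\eta$ we have
$$\operatorname{Re}\{(1-z)N_0\}=(1-\cos\eta)\operatorname{tr}(\Sigma|R_0|^2)\le Ck\eta,$$
while (15) gives $|EN-N_0|\le C\delta k/\eta\le Ck$. For both $A=S$ and $A=\Gamma$, the non-negative error in (3) thus has expectation $O(k\eta^2)=o(k/\sqrt n)$. Combining this with (16) and (17) proves the lemma. □

**Proof of Theorem 1:** Rescale so that $\theta_k=1$, and put $\widehat\Psi(\theta)=T_S(\theta)-k\theta$ and $\Psi(\theta)=T_\Gamma(\theta)-k\theta$. Then $\Psi(\theta_k)=\tau_k$. We claim that
$$\tau_k(S)=\widehat\Psi(\theta_k)+o_p(k/\sqrt n).\tag{18}$$
By passing to subsequences, it suffices to consider two cases.

Suppose first that $k\le n^{1/3}$. By (7) and (8), the expected squared Hilbert–Schmidt norm of $|\Gamma-I|^{-1/2}(S-\Gamma)|\Gamma-I|^{-1/2}$ is at most
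$$\frac Cn\Big(\sum_j\frac{\lambda_j}{|\lambda_j-1|}\Big)^2\le\frac{Ck^2\log^2(2k)}{n}\to0 .$$
When this norm is below one, $S-I$ is positive definite on the span of $\rho_1,\ldots,\rho_k$ and negative definite on its orthogonal complement. Exactly $k$ eigenvalues of $S$ then exceed one, and (18) holds with no error.

Suppose next that $k>n^{1/3}$. Fix $\epsilon>0$ and put $r=\lceil\epsilon kn^{-1/4}\rceil$. Assumption 2 gives
$$|\theta_{k\pm r}-\theta_k|\asymp r/k,\qquad\Psi(\theta_k)-\Psi(\theta_{k\pm r})\asymp r^2/k\asymp\epsilon^2k/\sqrt n,$$
with constants independent of $\epsilon$ for large $n$. Moreover, $L_{k\pm r}-L_k=O_p(r/\sqrt n)$, and (6) gives $|\beta_{k\pm r}-\beta_k|/n\le Cr\delta$. Both are $o_p(k/\sqrt n)$.

Lemma 3, applied at $k$ and at $k\pm r$, now shows that with probability tending to one
$$0<\widehat\Psi(\theta_k)-\widehat\Psi(\theta_{k\pm r})\le C\epsilon^2k/\sqrt n .$$
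Since $\epsilon$ is arbitrary, (2) and (10) give (18).

From (18) and Lemmas 1 and 3,
$$\tau_k(G_w)/\tau_k=1+L_k/\tau_k-m_2b_k/n+o_p(n^{-1/2}).$$
Direct calculation gives $\tau_0(G_w)/\tau_0=1+L_0/\tau_0+O_p(1/n)$. Taking logarithms proves (4), because $(b_k/n)^2=o(n^{-1/2})$. Asymptotic normality follows from Lyapunov's theorem. □

**Proof of Theorem 2:** The multinomial weights are independent of the data. They satisfy
$$m_{10}=O_p(1),\qquad m_2=2+O_p(n^{-1/2}),\qquad m_3=5+o_p(1).$$
Since (4) holds along every admissible sequence, it holds uniformly over $\{w:m_{10}\le C\}$ for each $C$. It therefore holds for the multinomial weights, in joint probability. Subtracting (4) for unit weights gives
$$\sqrt n\Big(\widehat\ell_k^*-\widehat\ell_k+\frac{b_k}n\Big)=\frac1{\sqrt n}\sum_i(w_i-1)\psi_k(X_i)+o_p(1).$$

By Markov's inequality, the remainder is also negligible under $P^*$, in probability. The leading term is the centred bootstrap mean of the $\psi_k(X_i)$, multiplied by $\sqrt n$. These variables have sample variance $\sigma_k^2+o_p(1)$ and sample third absolute moment $O_p(1)$. By the Berry–Esseen theorem, the conditional law of the leading term approaches $N(0,\sigma_k^2)$ in Kolmogorov distance. All the assertions now follow on comparison with Theorem 1. □

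**Proof of Theorem 3:** Put $y=\log(1-\alpha)$, so that $\ell_k\le y<\ell_{k-1}$. Note that $\widehat k_{\alpha,w}\le j$ if and only if $\widehat\ell_{j,w}\le y$.

In case (i), $\ell_{k+1}\le y-c/k$, and $\ell_{k-2}\ge y+c/k$ if $k\ge3$. By (4), the estimation errors at these indices are $O_p(n^{-1/2}+k/n)=o_p(1/k)$. This proves (i).

In case (ii), put $h=\lambda_k/\tau_k\asymp1/k$. For admissible weights and fixed real $x$, let
$$j=k+\big\lceil h^{-1}(x/\sqrt n-m_2b_k/n)\big\rceil .$$
Then $|j-k|/k=O(k/n)$, and Assumption 2 gives
$$\ell_j-y=-h(j-k)+O(k^2/n^2+1/k)=-h(j-k)+o(n^{-1/2}).$$
Also $\|\psi_j(X)-\psi_k(X)\|_2\to0$, and (6) gives $|b_j-b_k|/n=O(k^2n^{-2}\log n)=o(n^{-1/2})$. Applying (4) at $j$, we obtain
$$\sqrt n(\widehat\ell_{j,w}-y)=\sqrt n\sum_ip_i\psi_k(X_i)-x+o_p(1).$$

The first term on the right is bounded in probability. Using this relation on arbitrarily wide and fine finite grids of values of $x$, we conclude that
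$$h(\widehat k_{\alpha,w}-k)=\sum_ip_i\psi_k(X_i)-m_2b_k/n+o_p(n^{-1/2}).$$
This has the same form as (4), so the proof of Theorem 2 applies. □

**Proof of Theorem 4:** By Theorem 2 and a subsequence argument, we may suppose that $k\ge n^{2/3}$. Put $\gamma=k/n$ and $\zeta=\max(\gamma,n^{-1/4})$. The main step is to show that, for admissible weights,
$$\frac{\tau_k(S)}{\tau_k}=1-\frac{\pi^2}{8}m_2\gamma+\frac{\pi^2}{12}\Big(m_3-\frac34m_2^2\Big)\gamma^2+o_p(\zeta^2).\tag{19}$$

Take $\theta=(\pi\kappa)^{-2}$, where $\kappa/k\to1$, and rescale. Fix $\epsilon>0$, put $\eta=\epsilon\zeta$, and let $\eta\le\phi\le\pi$. Constants may now depend on $\epsilon$.

Outside an event of probability $O(ne^{-ck})$, all the $\Omega_i$ occur and $|Y_i|^2\le Ck$ for every $i$. By (12) we then have $|g_i|\le C(1+w_i)$ and $|q_i|\le Ck/\phi\le Cn$. The exceptional event is negligible in all the expectations below, by the Cauchy–Schwarz inequality and the finiteness of Gaussian moments.

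*Variances.* Let $B$ be a non-random bounded operator, and write $Y_j=\Sigma^{1/2}Z_j$ with $Z_j$ a standard Gaussian sequence. The gradient of $\operatorname{tr}B(R-R_0)$ with respect to $Z_j$ has norm at most $2p_j\|R\|^2\|B\||Y_j|$. The Gaussian Poincaré inequality therefore bounds the variance of this trace by $C\|B\|^2k/(n\phi^4)$. The same holds with $R_i$ in place of $R$.

Given $R_i$, the quadratic form $Y_i'R_iBY_i$ has variance at most $2\|R_iB\|^2\operatorname{tr}\Sigma$. Since $n\phi^2\ge1$, it follows that
$$\operatorname{Var}N\le\frac{Ck}{n\phi^4},\qquad\operatorname{Var}(Y_i'R_iBY_i)\le\frac{C\|B\|^2k}{\phi^2}.\tag{20}$$
For an independent copy $(\tilde q_i,\tilde g_i)$ we have $g_i-\tilde g_i=-p_ig_i\tilde g_i(q_i-\tilde q_i)$. Together with (12), this gives
$$\operatorname{Var}g_i\le\frac{Cp_i^2(1+w_i)^4k}{\phi^2},\qquad|E\operatorname{tr}B\Sigma(R-R_i)|\le\frac{Cp_i(1+w_i)\|B\|k}{\phi^2}.\tag{21}$$

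*Equations for the mean.* Define
$$s=\sum_ip_iEg_i,\qquad t=\frac{E\operatorname{tr}\Sigma R}{n},\qquad y=\frac{EN}{n},\qquad e=\frac{k}{n^2\phi^3}=o(\gamma).$$
With Cov denoting the bilinear covariance, (12), (20) and (21) give
$$\begin{aligned}E\operatorname{tr}B(s\Sigma-\widehat\Sigma)R&=\sum_ip_i\big\{Eg_i\,E\operatorname{tr}B\Sigma(R-R_i)-\operatorname{Cov}(g_i,Y_i'R_iBY_i)\big\}\\&=O\{\|B\|k/(n\phi^2)\}.\end{aligned}\tag{22}$$
Take $B=I$ in (22). Also expand $g_i=1-p_iq_i+p_i^2q_i^2-p_i^3q_i^3g_i$, and use (20) and (21) to replace $q_i$ by $nt$. These two steps yield
$$st=y+O(e),\qquad s=1-m_2t+m_3t^2+O(|t|^3+e).\tag{23}$$

Suppose for the moment that $|s-1|\le\frac12$. Since $\operatorname{Im}q_i\ge0$, we have $\operatorname{Im}s\le0$. Hence $\widetilde R=(s\Sigma-zD)^{-1}$ has norm at most $C/\phi$. Taking $B=zD\widetilde R$ in (22) gives $EN=N_\Gamma(z/s)+O(ne)$.

For Brownian motion,
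$$N_\Gamma(z/s)=\sum_{j\ge1}\frac{v^2}{v^2+(j-\frac12)^2}=\frac{\pi v}{2}\tanh(\pi v),\qquad v=\kappa(-z/s)^{-1/2}.$$
Here $\operatorname{Re}v\ge ck\phi$, so the hyperbolic tangent equals one up to an exponentially small error. Thus
$$y=\nu\sqrt s+O(e),\qquad\nu=\frac{\pi\kappa}{2n}(-z)^{-1/2}.\tag{24}$$

Equations (23) and (24) show that $|s-1|\le\frac12$ implies $|s-1|\le C\gamma$. At $\phi=\pi$ the latter bound is immediate, since $q_i\ge0$ and $Eq_i\le Ck$ there. By continuity it holds on all of $[\eta,\pi]$. Solving (23) and (24) by substitution now gives
$$y=\nu-\frac{m_2}{2}\nu^2+\frac12\Big(m_3-\frac34m_2^2\Big)\nu^3+O(\gamma^4+e).\tag{25}$$

*Integration.* For $r=1,2,3$ the integral $\pi^{-1}\operatorname{Re}\int_0^\pi(1-z)(-z)^{-r/2}d\phi$ equals $4/\pi$, $1$ and $4/(3\pi)$ respectively. The remainder in (25) contributes $O\{k\gamma^3+k/(n\eta)\}$ to $E\,\mathcal I[N]$. By (20), the standard deviation of $\mathcal I[N]$ is $O(\sqrt\gamma\log n)$. Both are $o(k\zeta^2)$.

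Since $|EN|\sim\pi k/2$, the expected error in (3) is at most $C_0\epsilon^2k\zeta^2$ for large $n$, where $C_0$ does not depend on $\epsilon$. The same is true of the error made by extending the integral of the polynomial in (25) down to $\phi=0$. As $\epsilon$ is arbitrary, we have, in the original scale,
$$\pi^2k\{T_S(\theta)-k\theta\}=1-\Big(1-\frac k\kappa\Big)^2-\frac{\pi^2}8m_2\gamma+\frac{\pi^2}{12}\Big(m_3-\frac34m_2^2\Big)\gamma^2+o_p(\zeta^2).$$
Apply this with $\kappa=k$ and $\kappa=k(1\pm\epsilon\zeta)$, use (2) and (10), and let $\epsilon$ decrease to zero. Since $\pi^2k\tau_k=1+O(k^{-2})$, this proves (19).

*Conclusion.* By (19) and Lemma 1,
$$\widehat\ell_{k,w}-\ell_k=-\frac{L_0}{\tau_0}-\frac{\pi^2}8m_2\gamma+d(m_2,m_3)\gamma^2+o_p(\zeta^2),$$
where
$$d(m_2,m_3)=\frac{\pi^2}{12}\Big(m_3-\frac34m_2^2\Big)-\frac{\pi^4}{128}m_2^2 .$$
As in the proof of Theorem 2, this expansion also holds for multinomial weights. Up to $o_p(\zeta^2)$, the centre of $\widehat\ell_k^*-\widehat\ell_k$ therefore differs from that of $\widehat\ell_k-\ell_k$ by
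$$\{d(2,5)-2d(1,1)\}\gamma^2=-\frac{\pi^2(\pi^2-8)}{64}\gamma^2 .$$

After multiplication by $\sqrt n$, both linear terms are asymptotically normal with variance $\operatorname{Var}(|X|^2)/\tau_0^2=4/3$. Also $\sqrt n\gamma^2\to x^2$. For finite $x$, the stated limit is the Kolmogorov distance between the two resulting normal laws.

If $x=\infty$, add $\pi^2\gamma/8$ to both statistics and divide by $\gamma^2$. They then converge in probability to different constants, so $\Delta_n(k)\to1$. □

**Proof of Theorem 5:** We construct two spectra whose moments nearly agree, and show that they cannot be distinguished when the eigenfunctions are unknown. Moment matching is a standard device for non-smooth functionals (Lepski et al., 1999).

*The spectra.* Put $J=\lceil kn^{-1/4+\epsilon/2}\rceil$ and $h=J/k$. For large $n$,
$$\sqrt n\le J<k\le n,\qquad h\le h\sqrt{n/J}\le Cn^{-\epsilon/4}.$$
Fix an integer $K>8/\epsilon$. Choose an even function $\chi\in C_c^\infty(-1,1)$ with $\chi^{(2K)}(0)=-1$, and put $a=\chi^{(2K+1)}$. Then $a$ is odd, $\int_0^1a=1$, and $a$ is orthogonal to all polynomials of degree at most $2K$.

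Choose $t_0>0$ with $t_0\sup|a^{(1)}|\le\frac14$. For $0\le t\le t_0$, define $u_j$, $x_j$ and $\omega_j$ by
$$u_j+ta(u_j)=v_j:=\frac{j-k-\frac12}{J},\qquad x_j=k+Ju_j,\qquad\omega_j=(1+hu_j)^2 .$$
The eigenvalues $(\pi x_j)^{-2}$ meet the conditions defining $\mathcal G$. Only the $2J$ of them with $k-J<j\le k+J$ depend on $t$, and we call these the block.

Let a dot denote differentiation in $t$. Under the change of variable $v=u+ta(u)$ we have $-\dot u\,dv=a(u)\,du$. A Riemann sum therefore gives, uniformly in $t$,
$$\dot\tau_k=\{2+o(1)\}\pi^{-2}k^{-3}J^2 .$$
Also $\dot\tau_0=O(k^{-3}J^2)$. Hence $\ell_k$ changes by $\{2+o(1)\}t_0h^2\asymp n^{-1/2+\epsilon}$ between $t=0$ and $t=t_0$.

Now let $Q$ be a polynomial of degree less than $K$, with coefficients bounded by one. Regarded as a function of $v$, the quantity $\dot\omega Q(\omega)$ is smooth and compactly supported, and each of its derivatives is bounded uniformly in $n$ and $t$. Its integral is
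$$-2h\int(1+hu)\,Q\{(1+hu)^2\}\,a(u)\,du=0 .$$
Poisson summation then gives, for every fixed $r$,
$$\sum_j\dot\omega_jQ(\omega_j)=O(J^{-r}).\tag{26}$$

*The mixtures.* Fix an orthonormal basis, and rotate the $2J$ eigenfunctions in the block by a Haar distributed orthogonal matrix $O$. The coordinates outside the block are independent of those inside it, and their law does not depend on $t$. After multiplication by $\pi k$, the coordinates inside the block form an $n\times2J$ matrix $Z$ with density
$$f_t(Z)=\text{const}\cdot\prod_j\omega_j^{n/2}\int\exp\Big(-\frac12\sum_j\omega_jM_{jj}\Big)dO,\qquad M=O'Z'ZO .$$
Here and below the indices run over the block.

Let $\langle\cdot\rangle$ denote expectation over $O$ given $Z$. For distinct indices, put
$$\mathsf c(j_0,\ldots,j_r)=\langle M_{j_0j_1}M_{j_1j_2}\cdots M_{j_rj_0}\rangle,\qquad\mathsf c(j)=\langle M_{jj}\rangle .$$
Then
$$\partial_t\log f_t=\frac12\sum_j\dot\omega_j\{n/\omega_j-\mathsf c(j)\}.\tag{27}$$

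We show that $\mathsf c(j)$ is nearly a polynomial in $\omega_j$, using a Schwinger–Dyson identity. (Cyclic products of this kind also appear in the expansions of Maillard et al., 2019.) Let $\mathbf l=(l_1,\ldots,l_r)$ be a possibly empty list such that $i,j,l_1,\ldots,l_r$ are distinct.

Under an infinitesimal rotation of $O$ in the $(i,j)$ plane, the exponent in $f_t$ has derivative $(\omega_i-\omega_j)M_{ij}$. The derivative of $M_{il_1}\cdots M_{l_rj}$ is the cyclic product through $(i,\mathbf l)$ minus that through $(j,\mathbf l)$. Invariance of Haar measure therefore gives
$$\mathsf c(j,\mathbf l)=\mathsf c(i,\mathbf l)+(\omega_i-\omega_j)\,\mathsf c(j,i,\mathbf l).$$

Iterate this identity with distinct indices $i_1,\ldots,i_K$. It expresses $\mathsf c(j)$ as a polynomial in $\omega_j$ of degree less than $K$, with coefficients that do not depend on $j$, plus the remainder
$$\mathsf c(j,i_K,\ldots,i_1)\prod_{r=1}^K(\omega_{i_r}-\omega_j).$$
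If $j$ is one of the $i_r$, the iteration terminates, the same polynomial applies, and the remainder is zero.

Now average over $i_r\in B_r$, where $B_1,\ldots,B_K$ are disjoint subsets of the block, each of size $J_0=\lfloor2J/K\rfloor$. Let $A_r$ be the diagonal matrix with entries $(\omega_i-\omega_j)1\{i\in B_r\}$. No diagonal entry of $M$ occurs in a non-zero remainder. With $\widetilde M=M-nI$, the averaged remainder is therefore
$$J_0^{-K}\big\langle(\widetilde MA_K\widetilde M\cdots A_1\widetilde M)_{jj}\big\rangle .$$
Put $W=\|Z'Z-nI\|=\|\widetilde M\|$. We have shown that
$$|\mathsf c(j)-Q_Z(\omega_j)|\le CW(hW/J)^K,$$
where $Q_Z$ has degree less than $K$ and coefficients bounded by $C(n+W)^K$. By Taylor's theorem, $n/\omega_j$ is within $Cnh^K$ of a polynomial of the same kind.

The usual bound on the extreme singular values of a Gaussian matrix (Davidson and Szarek, 2001) gives, for every fixed $r$,
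$$\|W\|_r\le C_r(\sqrt{nJ}+nh)\le C_r'\sqrt{nJ}.$$
Since $\sum_j|\dot\omega_j|\le CJh$, equations (26) and (27) yield, uniformly in $t$,
$$E_t|\partial_t\log f_t|\le Cn^{2-\epsilon K/4}+o(1)\to0 .$$
Integrating over $t$ shows that $\int|f_{t_0}-f_0|\to0$.

The two mixtures are supported on $\mathcal G$, and $\ell_k$ is constant on each. Any estimator must therefore miss $\ell_k$ by at least half the difference between the two values, with probability at least $\frac12-o(1)$, under one of them. □
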